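\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip,enumitem}
\usepackage[colorlinks=true]{hyperref}
\setlist[enumerate,1]{label=(\roman*)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\rk}{\mathrm{rank}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Sharp Rates for Empirical Optimal Transport\\ with General Costs and Supports}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

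\begin{abstract}
How many samples does it take to estimate an optimal transport cost? For every bounded continuous cost, we show that the worst-case error of the empirical estimator is governed by the margins of finite assignment problems. Computing these margins gives the exact rate for every power $p>1$ of every norm in dimension $d\ge5$. It also gives the exact worst-case rate for the quadratic cost when one marginal has integer covering dimension $s$ in $\RR^d$. That rate is $n^{-1/\kappa}$ with $\kappa=\sum_{l=1}^d2^{-\lceil l/s\rceil}$, provided $\kappa>2$. For $s<d$, it is polynomially faster than the known bounds $n^{-1/s}$ and $n^{-2/d}$, and polynomially slower than the rate $n^{-2/s}$ associated with smooth manifolds.
\end{abstract}

\section{Introduction}

Optimal transport compares a distribution $\mu$ on $\cX$ with a distribution $\nu$ on $\cY$ through the value
\[
\textstyle \T(\mu,\nu)=\inf_{\pi\in\Gamma(\mu,\nu)}\ \EE_{(x,y)\sim\pi}[c(x,y)],
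\]
where $c:\cX\times\cY\to\RR$ is a cost and $\Gamma(\mu,\nu)$ is the set of couplings. In learning problems, each distribution is seen only through $n$ i.i.d.\ observations. The standard estimator is $\T(\hat\mu_n,\hat\nu_n)$, where $\hat\mu_n$ and $\hat\nu_n$ are the empirical distributions of the two independent samples.

In high dimension $d$, this estimator converges slowly. Its error is of order $n^{-1/d}$ when the cost is a norm \cite{dudley69,fournier}. Two kinds of structure are known to help. A smooth cost improves the rate to $n^{-2/d}$ \cite{chizat,manole}. A marginal whose support has covering dimension $s$ improves it to $n^{-1/s}$, whatever the other marginal is \cite{hundrieser}. The two gains combine into $n^{-2/s}$ when that support is a smooth manifold \cite{hundrieser}, and for the quadratic cost when $\mu=\nu$ \cite{weed}.

These results leave the rate undetermined in common situations. Costs designed to promote structured displacements are nonsmooth in some directions and smooth in others \cite{cuturi}. The output of a generative model with an $s$-dimensional latent variable \cite{arjovsky} lies on a Lipschitz image of the latent space, which need not be a smooth manifold. Even for the quadratic cost, the known upper and lower bounds on such supports differ by a power of $n$. We therefore ask:
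\begin{quote}
\emph{Which property of the cost and the supports determines the sample complexity of optimal transport, and what rate does it give when they are not smooth?}
\end{quote}

\subsection{Summary of Contributions}

We attach a sequence of \emph{assignment margins} $\gamma_2\ge\gamma_3\ge\cdots$ to the triple $(c,\cX,\cY)$. Informally, $\gamma_k$ is the largest $t$ for which one can choose $k$ source--target pairs so that rematching them costs at least $t$ extra per rematched source. Our results are as follows.

\begin{enumerate}[label=$\diamond$]
\item For every bounded continuous cost, the worst-case error of the empirical estimator equals $\max_{2\le k\le n}\gamma_k\sqrt{k/n}$, up to a factor $O(\log n)$ and an additive $O(n^{-1/2})$ (Theorem~\ref{thm:main}). A uniformly consistent estimator exists if and only if $\gamma_k\to0$. When the margins decay regularly and more slowly than $k^{-1/2}$, the error is of exact order $\gamma_n$, and no estimator gains more than a logarithmic factor (Theorem~\ref{thm:minimax} and Corollary~\ref{cor:general}).
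\item For $c(x,y)=h(x-y)$ with $h$ convex, we bound the margins from both sides by the volumes of the regions on which $h$ is nearly affine (Theorem~\ref{thm:convex}). This gives the exact rate for every power $p>1$ of every norm when $d\ge5$. For a maximum of $K\le d+1$ smooth convex functions, it gives the sharp rate $n^{-2/(d+K-1)}$, where H\"older regularity gives only $n^{-1/d}$ (Corollary~\ref{cor:convex}).
\item For smooth costs and a support of covering dimension $s<d$, we improve the bound $\min\{n^{-1/s},n^{-2/d}\}$ by a power of $n$. The new exponent is optimal for every integer $s$, already for the quadratic cost and Lipschitz images of $[0,1]^s$ (Theorem~\ref{thm:dimension}). For example, the rate is $n^{-4/(s+d)}$ when $s\le d\le2s$ and $s+d>8$.
\end{enumerate}

\subsection{Related Work}

\paragraph{Empirical Optimal Transport.}
The closest works are those of Manole and Niles-Weed \cite{manole} and Hundrieser, Staudt and Munk \cite{hundrieser}. The first proves the rate $n^{-\alpha/d}$ for $\alpha$-H\"older costs with $\alpha\le2$, and shows that it is sharp under a matching growth condition. The second proves that the error adapts to the simpler of the two marginals; see \cite{groppe} for the entropic analog. Like \cite{chizat}, both bound the error by an empirical process over dual potentials, and then apply entropy estimates for Lipschitz or convex functions \cite{bronshtein}. We keep the first step. For the second, we use the fat-shattering dimension \cite{alon} and a theorem of Rudelson and Vershynin \cite{rudelson}. Our lower bound for arbitrary estimators follows the moment-matching strategy of Niles-Weed and Rigollet \cite{nilesweed}, with priors in the style of Wu and Yang \cite{wu}.

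\paragraph{Assignment Problems and Convex Geometry.}
The size of the largest square submatrix with a unique optimal assignment is known as the tropical rank \cite{develin}. Our margins are a quantitative form of this notion. The regions in Theorem~\ref{thm:convex} are functional versions of Macbeath regions \cite{macbeath,barany}, and are related to Caffarelli's centered sections \cite{caffarelli}. Their disjointness is a quantitative form of the fact that optimal trajectories do not cross \cite[Chapter~8]{villani}. The proof of Proposition~\ref{prop:dimension} uses Minty's parametrization of monotone sets \cite{minty}, which was applied to entropic transport in \cite{carlier}. We use it at several scales at once.

\subsection{Notation and Outline}

We write $\|\cdot\|$ for the Euclidean norm, $\BB$ for its closed unit ball in $\RR^d$, $\vol$ for Lebesgue measure, and $[k]=\{1,\dots,k\}$. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants whose dependencies are given in each statement. The variables $\sigma_i$ are independent uniform signs. We use John's theorem in the following form: every convex body $V\subset\RR^d$ satisfies $o+F\subseteq V\subseteq o+dF$ for some point $o$ and some ellipsoid $F$ centered at the origin.

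Section~\ref{sec:setup} defines the margins. Section~\ref{sec:analysis} relates them to the estimation error, and Section~\ref{sec:rates} computes them for convex costs and for low-dimensional supports. Appendix~\ref{sec:proofs} contains the proofs.

\section{Problem Setup}
\label{sec:setup}

The following assumption is in force throughout.

\begin{assumption}[Bounded Cost]
\label{asp:bounded}
The spaces $\cX$ and $\cY$ are nonempty and Polish, and $c$ is continuous with $|c|\le L$ for some $L>0$.
\end{assumption}

For $n\ge2$, the worst-case error of the empirical estimator and the minimax error are
\[
\Err_n=\sup_{\mu,\nu}\EE\big|\T(\hat\mu_n,\hat\nu_n)-\T(\mu,\nu)\big|,
\qquad
\Err_n^\star=\inf_{\hat\T}\sup_{\mu,\nu}\EE\big|\hat\T-\T(\mu,\nu)\big|.
\]
The suprema run over all Borel probability measures on $\cX$ and $\cY$, and the infimum over all estimators based on the two samples. In particular, $\Err_n^\star\le\Err_n$.

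We say that pairs $(x_1,y_1),\dots,(x_k,y_k)\in\cX\times\cY$ have \emph{margin} $t\ge0$ if there are real numbers $\varphi_i,\psi_i$ such that
\begin{equation}
\label{eq:margin}
c(x_i,y_i)=\varphi_i+\psi_i\quad\text{for all } i,
\qquad
c(x_i,y_j)\ge\varphi_i+\psi_j+t\quad\text{for all } i\ne j.
\end{equation}
A permutation that moves $m$ indices then costs at least $mt$ more than the identity. In particular,
\begin{equation}
\label{eq:swap}
c(x_i,y_j)+c(x_j,y_i)-c(x_i,y_i)-c(x_j,y_j)\ge2t\qquad\text{for } i\ne j.
\end{equation}
For $k\ge2$ and $t>0$, define
\[
\gamma_k=\sup\{t\ge0:\text{some $k$ pairs have margin } t\},
\qquad
\rk(t)=\sup\{k:\text{some $k$ pairs have margin } t\}.
\]
Inequality~\eqref{eq:swap} gives $\gamma_k\le2L$. We set $\gamma_1=2L$, so that the sequence is nonincreasing. It does not change when the roles of $\cX$ and $\cY$ are exchanged.

Our two-sided bounds match up to constants under the next condition.

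\begin{assumption}[Regular Margins]
\label{asp:regular}
There are $A\ge1$ and $\alpha\in(0,1/2)$ such that, for every $k\ge2$,
\begin{equation}
\label{eq:regular}
\gamma_m\le A\,(k/m)^{\alpha}\,\gamma_k\qquad\text{for all } m\in[k].
\end{equation}
\end{assumption}

This holds, for example, when $\gamma_k\asymp k^{-1/\kappa}$ with $\kappa>2$.

\section{Convergence Analysis}
\label{sec:analysis}

The margins enter the analysis in two ways. First, on pairs with a positive margin, the transport cost dominates a linear function plus a multiple of the total variation distance.

\begin{lemma}
\label{lem:tv}
Suppose \eqref{eq:margin} holds with $t>0$. For probability vectors $p,q\in\RR^k$, let $\mu_p=\sum_ip_i\delta_{x_i}$ and $\nu_q=\sum_iq_i\delta_{y_i}$. Then
\[
\T(\mu_p,\nu_q)\ge\ip{p}{\varphi}+\ip{q}{\psi}+\tfrac t2\|p-q\|_1,
\]
with equality when $p=q$.
\end{lemma}

Second, the margins control the size of the class of dual potentials.

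\begin{lemma}
\label{lem:potentials}
Let $S\subseteq\cX$ and $S'\subseteq\cY$ be finite and nonempty. Let $\cF$ be the class of functions on $S$ of the form $f(x)=\min_{y\in S'}\{c(x,y)-g(y)\}$ with $\max_{S'}g=0$. Then $|f|\le L$ for all $f\in\cF$, and the following hold.
\begin{enumerate}
\item For distributions $\mu,\mu'$ on $S$ and $\nu$ on $S'$, we have $|\T(\mu,\nu)-\T(\mu',\nu)|\le\sup_{f\in\cF}|\EE_\mu f-\EE_{\mu'}f|$.
\item For any $x_1,\dots,x_n\in S$, we have, with an absolute constant,
\[
\EE\sup_{f\in\cF}\Big|\sum_{i=1}^n\sigma_if(x_i)\Big|\lesssim\sqrt n\sum_{k=1}^n\frac{\gamma_k}{\sqrt k}.
\]
\end{enumerate}
\end{lemma}

Together, the two lemmas bound the error from both sides.

\begin{theorem}
\label{thm:main}
Under Assumption~\ref{asp:bounded}, for every $n\ge2$ and with absolute constants,
\[
\max_{2\le k\le n}\gamma_k\sqrt{\frac kn}\ \lesssim\ \Err_n\ \lesssim\ \frac1{\sqrt n}\sum_{k=1}^n\frac{\gamma_k}{\sqrt k}.
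\]
\end{theorem}

The right-hand side is at most $2L/\sqrt n$ plus $\log n$ times the left-hand side. The lower bound concerns only the empirical estimator. The next theorem extends it to all estimators, at the price of a logarithm in the sample size.

\begin{theorem}
\label{thm:minimax}
For every $A\ge1$ and $\alpha\in(0,1/2)$, there is a constant $C$ with the following property. If Assumption~\ref{asp:bounded} holds, and \eqref{eq:regular} holds for some $k\ge2$ with $k\ge Cn\log k$, then $\Err_n^\star\ge\gamma_k/140$.
\end{theorem}

\begin{corollary}
\label{cor:general}
Suppose Assumption~\ref{asp:bounded} holds.
\begin{enumerate}
\item The statements $\gamma_k\to0$, $\Err_n\to0$ and $\Err_n^\star\to0$ are equivalent.
\item Under Assumption~\ref{asp:regular}, we have $\Err_n\asymp\gamma_n$ and $\Err_n^\star\gtrsim\gamma_n(\log n)^{-\alpha}$, with constants depending only on $A$ and $\alpha$.
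\end{enumerate}
\end{corollary}

\section{Explicit Rates}
\label{sec:rates}

By Section~\ref{sec:analysis}, finding a rate amounts to a deterministic packing problem. We now solve this problem in two settings.

\subsection{Convex Costs}

Let $\cX=\cY=\BB$ and $c(x,y)=h(x-y)$, where $h:\RR^d\to\RR$ is convex. Define
\begin{gather*}
\Delta_uh(z)=h(z+u)+h(z-u)-2h(z),\\
M(z,t)=\{u\in\BB:\Delta_uh(z)\le t\},
\qquad
v_R(t)=\inf_{\|z\|\le R}\frac{\vol(M(z,t))}{\vol(\BB)}.
\end{gather*}
The symmetric convex set $M(z,t)$ describes the region around $z$ on which $h$ is nearly affine. Its shape and orientation may vary arbitrarily with $z$, but only its volume matters.

\begin{theorem}
\label{thm:convex}
For every convex $h:\RR^d\to\RR$ and every $t>0$,
\[
\frac{(24d)^{-d}}{v_1(t)}\le\rk(t)\le\frac{3^d}{v_2(t)}.
\]
\end{theorem}

Apart from constants, the two sides differ only in the range of displacements $z$. They are of the same order for the costs whose rates are determined below.

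\begin{corollary}
\label{cor:convex}
Let $d\ge5$. The following hold with constants depending only on $h$ and $d$.
\begin{enumerate}
\item \textbf{Powers of norms.} If $h$ is the $p$-th power of an arbitrary norm with $p>1$, then
\[
\Err_n\asymp\omega_n:=\sup\{t>0:v_1(t)\le1/n\}
\qquad\text{and}\qquad
\Err^\star_n\gtrsim\omega_n(\log n)^{-2/d}.
\]
\item \textbf{Piecewise smooth costs.} If $h$ is the maximum of $K\le d+1$ convex functions with locally Lipschitz gradients, then $\Err_n\lesssim n^{-2/(d+K-1)}$. This order is attained by $h(z)=\|z\|^2+\max\{0,z_1,\dots,z_{K-1}\}$.
\item \textbf{Anisotropic costs.} If $h(z)=\sum_{l=1}^d|z_l|^{p_l}$ with all $p_l\ge1$, then $\Err_n\asymp n^{-1/\kappa}$ with $\kappa=\sum_{l=1}^d1/\min\{p_l,2\}$.
\end{enumerate}
\end{corollary}

Thus a single kink changes the rate from $n^{-2/d}$ only to $n^{-2/(d+1)}$, although it lowers the H\"older exponent of the cost from two to one.

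\subsection{Low-Dimensional Supports}

We next keep the cost smooth and let one support be irregular. The space $\cY$ is arbitrary.

\begin{assumption}[Semiconcave Cost and Covering Dimension]
\label{asp:dimension}
The set $\cX\subseteq\BB$ is closed, $L=1$, and the following hold.
\begin{enumerate}
\item For each $(x,y)\in\cX\times\cY$, there is $q\in\BB$ such that $c(x',y)\le c(x,y)+\ip{q}{x'-x}+\|x'-x\|^2$ for all $x'\in\cX$.
\item There are $s\in(0,d]$ and $N_0\ge1$ such that, for each $\rho\in(0,1]$, the set $\cX$ is covered by at most $N_0\rho^{-s}$ balls of radius $\rho$.
\end{enumerate}
\end{assumption}

Part~(i) holds for $c(x,y)=\|x-y\|^2/4$ with $\cY\subseteq\BB$. After rescaling, it also holds for $\|x-y\|^p$ with $p\ge2$. Part~(ii) holds for Lipschitz images of $[0,1]^s$. With $j=\lfloor d/s\rfloor$, define
\begin{equation}
\label{eq:kappa}
\kappa=\kappa(s,d)=s-\frac{(j+2)s-d}{2^{j+1}}=s(1-2^{-j})+(d-js)2^{-j-1}.
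\end{equation}
For integer $s$, the last expression equals $\sum_{l=1}^d2^{-\lceil l/s\rceil}$.

\begin{proposition}
\label{prop:dimension}
Under Assumption~\ref{asp:dimension}, we have $\rk(t)\lesssim N_0t^{-\kappa}$ for all $t\in(0,2]$, with a constant depending only on $d$.
\end{proposition}

The proof assigns an ellipsoid to each pair and derives one volume inequality for each spatial scale. A suitable geometric mean of $j+1$ of these inequalities eliminates the unknown axes of the ellipsoids. The resulting exponent is optimal for integer $s$.

\begin{theorem}
\label{thm:dimension}
Let $\kappa$ be given by \eqref{eq:kappa}. All constants below depend only on $d$, $s$ and $N_0$.

\medskip\noindent
\textbf{(i) Upper bound.} Under Assumption~\ref{asp:dimension},
\[
\Err_n\lesssim
\begin{cases}
n^{-1/2}, & \kappa<2,\\
n^{-1/2}\log n, & \kappa=2,\\
n^{-1/\kappa}, & \kappa>2.
\end{cases}
\]

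\noindent
\textbf{(ii) Lower bound.} Let $s\in[d]$, $\cY=\BB$ and $c(x,y)=\|x-y\|^2/4$. For each $n$, there is a $1$-Lipschitz image $\cX$ of $[0,1]^s$ that satisfies Assumption~\ref{asp:dimension} with $N_0=1$ and has $\Err_n\gtrsim n^{-1/\max\{\kappa,2\}}$. If $\kappa>2$, there is also such a set with $\Err^\star_n\gtrsim(n\log n)^{-1/\kappa}$.

\medskip\noindent
\textbf{(iii) Two low-dimensional supports.} Let $s\in[d]$, $j=\lfloor d/s\rfloor$ and $c(x,y)=\|x-y\|^2/4$. For each $n$, there are $1$-Lipschitz images $\cX,\cY\subseteq\BB$ of $[0,1]^s$ with $\Err_n\gtrsim n^{-(1+1/j)/s}$.
\end{theorem}

For $s<d$, we have $s/2<\kappa<\min\{s,d/2\}$. For instance, when $s=8$ and $d=16$, the rate is $n^{-1/6}$, whereas the earlier upper bounds give $n^{-1/8}$ and smooth manifolds have rate $n^{-1/4}$. The ambient dimension therefore affects the exponent itself. As $d/s$ grows, $\kappa$ tends to $s$ exponentially fast, and the benefit of a smooth cost disappears. By part~(iii), it also disappears in this limit when both marginals are low-dimensional.

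All our lower bounds are worst-case statements, and the hard instances depend on $n$. We do not remove the logarithm at $\kappa=2$ or the logarithmic gap between $\Err_n$ and $\Err_n^\star$. We also do not determine the exact exponent for noninteger $s$ or in the setting of part~(iii).

\newpage
\appendix
\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:tv}}
By \eqref{eq:swap}, the $x_i$ are distinct, and so are the $y_i$. A coupling is thus a nonnegative matrix $(\pi_{ij})$ with marginals $p$ and $q$. By \eqref{eq:margin}, its cost is at least $\ip p\varphi+\ip q\psi+t\sum_{i\ne j}\pi_{ij}$. Moreover, $\sum_{i\ne j}\pi_{ij}\ge1-\sum_i\min\{p_i,q_i\}=\|p-q\|_1/2$. When $p=q$, the diagonal coupling attains the bound.
\hfill\qed

\subsection{Proof of Lemma~\ref{lem:potentials}}
Since $g\le0$, we have $f\ge-L$. Choosing $y$ with $g(y)=0$ gives $f\le L$. By linear programming duality, $\T(\mu,\nu)$ is the supremum of $\EE_\mu f+\EE_\nu g$ over the pairs $(f,g)$ in the definition of $\cF$. The normalization of $g$ is harmless, because adding a constant to $g$ does not change this objective. This proves~(i).

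For~(ii), restrict $\cF$ to $\{x_1,\dots,x_n\}$. Distinct points $z_1,\dots,z_k$ of this set are \emph{$t$-shattered} if there are levels $\varphi_1,\dots,\varphi_k$ such that, for each $I\subseteq[k]$, some $f\in\cF$ satisfies $f(z_i)\le\varphi_i$ for $i\in I$ and $f(z_i)\ge\varphi_i+t$ for $i\notin I$. Let $\mathrm{fat}(t)\le n$ be the largest size of a $t$-shattered set. Let $H(t)$ be the supremum, over probability measures $P$, of the logarithm of the $t$-packing number of the restricted class in $L^2(P)$. Rudelson and Vershynin \cite[Theorem~1.2]{rudelson} prove that, for any function class,
\[
\int_0^\infty\sqrt{H(t)}\,dt\lesssim\int_0^\infty\sqrt{\mathrm{fat}(t)}\,dt
\]
with an absolute constant. Combined with Dudley's entropy bound \cite{dudley67}, this gives
\begin{equation}
\label{eq:rv}
\EE\sup_{f\in\cF}\Big|\sum_{i=1}^n\sigma_if(x_i)\Big|\lesssim\sqrt n\Big(L+\int_0^\infty\sqrt{\mathrm{fat}(t)}\,dt\Big).
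\end{equation}

We claim that $\mathrm{fat}(t)\ge k$ implies $t\le\gamma_k$. For $k=1$, this follows from $|f|\le L$. For $k\ge2$, let $z_1,\dots,z_k$ be $t$-shattered, and let $f_j$ be the function associated with $I=\{j\}$. Let $y_j$ attain the minimum defining $f_j(z_j)$. For $i\ne j$,
\[
c(z_i,y_j)-c(z_j,y_j)\ge f_j(z_i)-f_j(z_j)\ge\varphi_i-\varphi_j+t.
\]
Hence the pairs $(z_j,y_j)$ satisfy \eqref{eq:margin} with $\psi_j=c(z_j,y_j)-\varphi_j$, which proves the claim. Consequently,
\[
\int_0^\infty\sqrt{\mathrm{fat}(t)}\,dt\le\sum_{k=1}^n\gamma_k\big(\sqrt k-\sqrt{k-1}\big)\le\sum_{k=1}^n\frac{\gamma_k}{\sqrt k}.
\]
Substituting into \eqref{eq:rv} and using $\gamma_1=2L$ proves~(ii).
\hfill\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\paragraph{Upper bound.}
For a bounded continuous cost, $\T$ is continuous under weak convergence, by stability of optimal plans \cite[Theorem~5.20]{villani}. The estimator $\T(\hat\mu_n,\hat\nu_n)$ is a bounded continuous function of the observations. Its expected error is therefore weakly continuous in $(\mu,\nu)$, and it suffices to treat finitely supported distributions. For these, Lemma~\ref{lem:potentials} and symmetrization give
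\[
\EE|\T(\hat\mu_n,\hat\nu_n)-\T(\mu,\hat\nu_n)|
\le\frac2n\,\EE\sup_{f\in\cF}\Big|\sum_{i=1}^n\sigma_if(X_i)\Big|
\lesssim\frac1{\sqrt n}\sum_{k=1}^n\frac{\gamma_k}{\sqrt k},
\]
where $X_1,\dots,X_n$ is the sample from $\mu$. Exchanging $\cX$ and $\cY$ gives the same bound for $\EE|\T(\mu,\hat\nu_n)-\T(\mu,\nu)|$.

\paragraph{Lower bound.}
Fix $2\le k\le n$ and $0<t<\gamma_k$, and take $k$ pairs with margin $t$. Let $u$ be the uniform vector, $\mu=\mu_u$ and $\nu=\nu_u$. The empirical weights $\hat p$ and $\hat q$ are independent with mean $u$. Lemma~\ref{lem:tv} and Jensen's inequality yield
\[
\EE\,\T(\hat\mu_n,\hat\nu_n)-\T(\mu,\nu)\ge\frac t2\,\EE\|\hat p-\hat q\|_1\ge\frac t2\,\EE\|\hat p-u\|_1=\frac{tk}{2n}\,\EE|Z|,
\]
where $Z$ is a centered binomial variable with parameters $n$ and $1/k$. Its variance $V$ satisfies $V\ge n/(2k)\ge1/2$, and $\EE Z^4\le3V^2+V\le5V^2$. By H\"older's inequality, $\EE|Z|\ge V^{3/2}/(\EE Z^4)^{1/2}\ge\sqrt{n/(10k)}$. Letting $t\uparrow\gamma_k$ finishes the proof.
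\hfill\qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
We begin with a pair of priors that share many moments.

\begin{lemma}
\label{lem:priors}
Let $\Lambda\ge20$ and let $D\ge1$ be an integer. There are finitely supported distributions $\pi_0$ on $\{0\}\cup[\Lambda,2\Lambda D^2]$ and $\pi_1$ on $\{-1,1\}\cup[\Lambda,2\Lambda D^2]$ whose first $D+2$ moments agree. Their common mean lies in $[0,1/4]$, and their common second moment is at most $5$.
\end{lemma}

\begin{proof}
Let $a_0,\dots,a_D$ be the extremal points of the Chebyshev polynomial $T_D$, transferred to $[\Lambda,\Lambda(1+D^2)]$. Lagrange interpolation gives weights $w_i$ with $Q(0)=\sum_iw_iQ(a_i)$ for all polynomials $Q$ of degree at most $D$. The weights alternate in sign, since $0$ lies outside the interval. Taking $Q$ to be the transferred Chebyshev polynomial gives
\[
\textstyle\sum_i|w_i|=T_D(1+2/D^2)\le T_D(\cosh(2/D))=\cosh2<4.
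\]
Any polynomial $P$ of degree at most $D+2$ can be written as $P(x)=\frac{1+x}2P(1)+\frac{1-x}2P(-1)+(x^2-1)Q(x)$ with $\deg Q\le D$. Substituting into the interpolation identity gives
\[
P(0)+\sum_i\frac{w_i}{a_i^2-1}P(a_i)=\beta_+P(1)+\beta_-P(-1),
\qquad
\beta_\pm=\frac12\pm\sum_i\frac{w_i}{2(a_i\mp1)}>0.
\]
Move the terms with $w_i<0$ to the right. The two sides now integrate $P$ against nonnegative measures, whose common mass is at least one. Let $\pi_0$ and $\pi_1$ be the normalizations of the left and right measures. The second moment of $\pi_0$ is at most $\sum_i|w_i|a_i^2/(a_i^2-1)\le5$. Its mean is therefore in $[0,5/\Lambda]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Constants in this proof depend only on $A$ and $\alpha$. By taking $C$ large, we may assume that $k$ exceeds any such constant. Inequality~\eqref{eq:regular} with $m=1$ shows that $t:=\gamma_k/2$ is positive and that
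\begin{equation}
\label{eq:negligible}
L/\sqrt k\le Ak^{\alpha-1/2}\,t.
\end{equation}
Take $k$ pairs with margin $t$. By \eqref{eq:margin}, $\varphi_i-\varphi_j\le2L$ for all $i,j$, so after a shift we may assume $|\varphi_i|\le L$. Let $u$ be the uniform vector, and put $\Phi(p)=\T(\mu_p,\nu_u)-\T(\mu_u,\nu_u)$.

Set $D=\lceil\log_2(8k)\rceil$, and let $\Lambda\ge20$ be a constant fixed in Step~2. Under hypothesis $b\in\{0,1\}$, draw $\xi_1,\dots,\xi_k$ independently from $\pi_b$. Write $\bar\xi$ for their average and $m_0$ for their mean. The event $\Omega=\{|\bar\xi|\le1/2\}$ has probability at least $1-80/k$, by Chebyshev's inequality. On $\Omega$, define $p_i=(1+\xi_i)/(k(1+\bar\xi))$, and otherwise let $p=u$. On $\Omega$, we have $p_i-u_i=(\xi_i-\bar\xi)/(k(1+\bar\xi))$, so every $f\in[-L,L]^k$ satisfies
\begin{equation}
\label{eq:linear}
|\ip{p-u}f|\le\frac2k\Big|\sum_{i=1}^k(\xi_i-m_0)f_i\Big|+2L|\bar\xi-m_0|.
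\end{equation}

\paragraph{Step 1 (The cost is large under $\pi_1$):}
Here $|\xi_i|\ge1$, so $\|p-u\|_1\ge1/3$ on $\Omega$. Lemma~\ref{lem:tv} then gives $\Phi(p)\ge t/6-|\ip{p-u}\varphi|$. For $f=\varphi$, the right-hand side of \eqref{eq:linear} has mean at most $4\sqrt5L/\sqrt k$. By \eqref{eq:negligible} and Markov's inequality, the event $\Omega\cap\{\Phi(p)\ge t/8\}$ has probability at least $15/16$ for large $k$.

\paragraph{Step 2 (The cost is small under $\pi_0$):}
Let $\cF$ be the class of Lemma~\ref{lem:potentials} for the chosen points, so that $\Phi(p)\le\sup_{f\in\cF}|\ip{p-u}f|$. For every $I\subseteq[k]$, Lemma~\ref{lem:potentials}(ii) and \eqref{eq:regular} give
\[
\EE\sup_{f\in\cF}\Big|\sum_{i\in I}\sigma_if(x_i)\Big|\lesssim t\,k^\alpha|I|^{1-\alpha}.
\]
Write $\xi_i=\int_0^\infty\mathbf 1\{\xi_i>a\}\,da$, and note that $\Pr(\xi_i>a)\le5/\max\{a,\Lambda\}^2$. Symmetrization, the last display with $I=\{i:\xi_i>a\}$, and Jensen's inequality yield
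\[
\frac1k\,\EE\sup_{f\in\cF}\Big|\sum_{i=1}^k(\xi_i-m_0)f(x_i)\Big|
\lesssim t\int_0^\infty\Pr(\xi_1>a)^{1-\alpha}\,da
\lesssim t\Lambda^{2\alpha-1}.
\]
Since $\alpha<1/2$, we can fix $\Lambda$ so that this is an arbitrarily small multiple of $t$. By \eqref{eq:negligible}, \eqref{eq:linear} and Markov's inequality, the event $\Omega\cap\{\Phi(p)\le t/24\}$ then has probability at least $15/16$ for large $k$.

\paragraph{Step 3 (The hypotheses are hard to distinguish):}
Given $\xi$, let $N_1,\dots,N_k$ be independent Poisson variables with means $\lambda_i=128n(1+\xi_i)/k$. These means are at most $\theta=384n\Lambda D^2/k$. If $C$ is large, the condition $k\ge Cn\log k$ implies $4e\theta\le D$. Now
\[
\Pr(N_1=a)=\sum_{i\ge0}\frac{(-1)^i\,\EE\lambda_1^{a+i}}{a!\,i!},
\]
and the terms with $a+i\le D$ agree under the two hypotheses. The $\ell_1$ distance between the two laws of $N_1$ is thus at most
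\[
\sum_{m>D}\frac{(2\theta)^m}{m!}\le\sum_{m>D}\Big(\frac{2e\theta}m\Big)^m\le2^{-D}.
\]
The two laws of $(N_1,\dots,N_k)$ are therefore within total variation distance $k2^{-D-1}\le1/16$. The error probabilities of any test based on these counts sum to at least $15/16$.

\paragraph{Step 4 (From an estimator to a test):}
Let $\hat\T$ have worst-case expected error $\varepsilon$. List $N_i$ copies of each $x_i$ in uniformly random order. Given $\xi\in\Omega$, the length of the list is Poisson with mean at least $64n$, so it is below $n$ with probability at most $1/16$. Given also the length, the entries are i.i.d.\ from $\mu_p$. Apply $\hat\T$ to the first $n$ entries and an independent sample from $\nu_u$. Choose $b=1$ if $\hat\T>\T(\mu_u,\nu_u)+t/12$, and choose $b=0$ otherwise or if the list is too short.

By Steps~1 and~2 and Markov's inequality, each error probability is at most $1/8+24\varepsilon/t$. Step~3 gives $1/4+48\varepsilon/t\ge15/16$, and hence $\varepsilon\ge t/70=\gamma_k/140$.
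\end{proof}

\subsection{Proof of Corollary~\ref{cor:general}}
If $\gamma_k\to0$, the upper bound in Theorem~\ref{thm:main} tends to zero, and so do $\Err_n$ and $\Err_n^\star$. Otherwise $\gamma_\infty:=\inf_k\gamma_k>0$, and \eqref{eq:regular} holds for all $k$ with $A=2L/\gamma_\infty$ and $\alpha=1/4$. Theorem~\ref{thm:minimax} then gives $\Err_n^\star\ge\gamma_\infty/140$ for every $n$. This proves~(i).

Under Assumption~\ref{asp:regular}, we have $\sum_{m\le n}\gamma_m/\sqrt m\le A\gamma_nn^\alpha\sum_{m\le n}m^{-\alpha-1/2}\lesssim\gamma_n\sqrt n$. Hence $\Err_n\asymp\gamma_n$ by Theorem~\ref{thm:main}. Theorem~\ref{thm:minimax} applies with $k=\lceil C'n\log n\rceil$ for a large constant $C'$, and \eqref{eq:regular} with $m=n$ gives $\gamma_k\gtrsim\gamma_n(\log n)^{-\alpha}$.
\hfill\qed

\subsection{Proof of Theorem~\ref{thm:convex}}
The lower bound rests on the following lemma, which compares a convex function with an ellipsoidal cone.

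\begin{lemma}
\label{lem:ellipsoid}
Let $H:\RR^d\to\RR$ be convex with $H(u)/\|u\|\to\infty$ as $\|u\|\to\infty$, and let $t>0$. There are $q\in\RR^d$ and a norm $N$ induced by an inner product such that
\begin{enumerate}
\item $H(u)\ge H(0)+\ip qu+t(N(u)-1)$ for all $u$;
\item $\Delta_uH(0)\le t$ for all $u\in E:=\{u:N(u)\le1/(4d)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $G(v)=\sup_u\{\ip vu-H(u)+H(0)\}$ is finite, convex, nonnegative and coercive. It vanishes at any $v_0\in\partial H(0)$. Hence $V=\{G\le t\}$ is a convex body. Take $q+F\subseteq V\subseteq q+dF$ from John's theorem, and put $N(u)=\max_{v\in F}\ip vu/t$. Every $v\in q+F$ satisfies $H(u)-H(0)\ge\ip vu-t$. Maximizing over such $v$ gives~(i).

Suppose $N(u)\le1/(2d)$. Since $V-V\subseteq2dF$, we have $\ip u{v-v_0}\le t$ for $v\in V$. If $v\notin V$, convexity puts $v_0+(t/G(v))(v-v_0)$ in $V$, so $\ip u{v-v_0}\le G(v)$. By biconjugation,
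\[
H(u)-H(0)=\sup_v\{\ip uv-G(v)\}\le\ip u{v_0}+t.
\]
Adding the same inequality for $-u$ gives $\Delta_uH(0)\le2t$. The map $u\mapsto\Delta_uH(0)$ is convex and vanishes at zero, so halving $u$ gives~(ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
For the lower bound, fix $z\in\BB$ and apply Lemma~\ref{lem:ellipsoid} to $H(u)=h(z+u)+t\|u\|^2$. Since $\Delta_uH(0)=\Delta_uh(z)+2t\|u\|^2$ and both terms are nonnegative, $E\subseteq M(z,t)$. Let $w_1,\dots,w_k$ be a maximal subset of $\BB/2$ with $N(w_i-w_j)>3$ for $i\ne j$. The sets $w_i+12dE$ cover $\BB/2$, so
\[
k\ge(24d)^{-d}\,\vol(\BB)/\vol(M(z,t)).
\]
Put $x_i=w_i+z/2$ and $y_i=w_i-z/2$, which lie in $\BB$. For $i\ne j$, Lemma~\ref{lem:ellipsoid}(i) and $\|w_i-w_j\|\le1$ give
\[
c(x_i,y_j)=h(z+w_i-w_j)\ge h(z)+\ip q{w_i-w_j}+t.
\]
Thus \eqref{eq:margin} holds with $\varphi_i=h(z)+\ip q{w_i}$ and $\psi_j=-\ip q{w_j}$. Optimizing over $z$ proves the lower bound.

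For the upper bound, take $k$ pairs with margin $t$. Put $w_i=(x_i+y_i)/2$ and $z_i=x_i-y_i$. We claim that the sets $w_i+M(z_i,t)/2$ are disjoint. Suppose instead that $w_i+u/2=w_j+u'/2$ with $i\ne j$, $u\in M(z_i,t)$ and $u'\in M(z_j,t)$. Then
\[
x_i-y_j=\tfrac12(z_i-u)+\tfrac12(z_j+u'),
\qquad
x_j-y_i=\tfrac12(z_i+u)+\tfrac12(z_j-u').
\]
By convexity, $c(x_i,y_j)+c(x_j,y_i)\le h(z_i)+h(z_j)+t$, which contradicts \eqref{eq:swap}. The $k$ disjoint sets lie in $\frac32\BB$, and each has volume at least $2^{-d}v_2(t)\vol(\BB)$. Hence $k\le3^d/v_2(t)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:convex}}
\paragraph{(i) Powers of norms:}
Let $R\ge1$, $\|z\|\le R$ and $u\in M(z/R,t)$. Homogeneity and convexity give
\[
\Delta_{R^{1-p}u}h(z)=R^p\Delta_{R^{-p}u}h(z/R)\le\Delta_uh(z/R)\le t.
\]
Therefore
\begin{equation}
\label{eq:radii}
R^{-(p-1)d}v_1(t)\le v_R(t)\le v_1(t),
\end{equation}
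and Theorem~\ref{thm:convex} gives $\rk(t)\asymp1/v_1(t)$. Fix a constant $t_1\ge2L$ with $v_1(t_1)=1$. We show that
\begin{equation}
\label{eq:growth}
v_1(\lambda t)\lesssim\lambda^{d/2}v_1(t)\qquad\text{for } 0<\lambda\le1,\ 0<t\le t_1.
\end{equation}
By monotonicity, we may assume $\lambda<1/2$. Fix $z\in\BB$ and apply Lemma~\ref{lem:ellipsoid} to $H(u)=h(z+u)$. Since $h$ is coercive, there is a constant $R\ge1$ such that $\Delta_uh(z)\le t_1$ implies $\|u\|\le R$. Hence $E\subseteq R\BB$ and $E/R\subseteq M(z,t)$.

Let $u^\star$ minimize $H(u)-\ip qu-tN(u)^2/16$ over $\{N\le4\}$. Comparing with $u=0$ and using Lemma~\ref{lem:ellipsoid}(i) gives $N(u^\star)\le2$, so $\|z+u^\star\|\le1+8dR$. If $N(u)\le2$, both points $u^\star\pm u$ are feasible. Minimality and the parallelogram law then give
\[
\Delta_uh(z+u^\star)\ge tN(u)^2/8.
\]
The set $M(z+u^\star,\lambda t)$ is convex and contains zero, and $\sqrt{8\lambda}<2$. It is therefore contained in $\{N\le\sqrt{8\lambda}\}=4d\sqrt{8\lambda}\,E$, whose volume is $\lesssim\lambda^{d/2}\vol(M(z,t))$. Taking the infimum over $z$ and using \eqref{eq:radii} proves \eqref{eq:growth}.

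It follows that $\rk(\lambda t)\ge a\lambda^{-d/2}\rk(t)$ for some constant $a\in(0,1]$. If $m\le k$ and $0<t<\gamma_m$, then $\rk(t)\ge m$, and the choice $\lambda=(am/k)^{2/d}$ gives $\rk(\lambda t)\ge k$. Thus $\gamma_k\ge(am/k)^{2/d}\gamma_m$, which is Assumption~\ref{asp:regular} with $\alpha=2/d<1/2$.

Finally, \eqref{eq:growth} provides a constant $\lambda_0>0$ with $\rk(\lambda_0t)\ge1/v_1(t)$ and $1/v_1(\lambda_0t)\ge\rk(t)$ for all $t\le t_1$. Since $\gamma_n,\omega_n\le t_1$, this gives $\lambda_0\omega_n\le\gamma_n\le\omega_n/\lambda_0$. The claim follows from Corollary~\ref{cor:general}(ii).

\paragraph{(ii) Piecewise smooth costs:}
Let $h=\max_{i\in[K]}h_i$, $\|z\|\le2$ and $u\in\BB$. Let $\Pi$ be the orthogonal projection onto a $(K-1)$-dimensional subspace that contains all differences $\nabla h_i(z)-\nabla h_j(z)$. Expanding each piece to first order gives
\[
\Delta_uh(z)\le\max_{i,j}\ip{\nabla h_i(z)-\nabla h_j(z)}u+O(\|u\|^2)\lesssim\|\Pi u\|+\|u\|^2.
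\]
Hence $v_2(t)\gtrsim t^{K-1}t^{(d-K+1)/2}=t^{(d+K-1)/2}$ for $t\le1$. Theorem~\ref{thm:convex} gives $\gamma_k\lesssim k^{-2/(d+K-1)}$. For the stated example, $\Delta_uh(0)\ge2\|u\|^2$ and $\Delta_uh(0)\ge|u_l|$ for $l<K$. Thus $v_1(t)\lesssim t^{(d+K-1)/2}$ and $\gamma_k\gtrsim k^{-2/(d+K-1)}$. Both claims now follow from Theorem~\ref{thm:main}.

\paragraph{(iii) Anisotropic costs:}
For $\|z\|\le2$ and $u\in\BB$, we have $\Delta_uh(z)\lesssim\sum_l|u_l|^{\min\{p_l,2\}}$. The reverse inequality holds at the point with $z_l=0$ when $p_l\le2$ and $z_l=d^{-1/2}$ otherwise. Therefore $v_1(t)\asymp v_2(t)\asymp t^\kappa$ for $t\le1$, and $\gamma_k\asymp k^{-1/\kappa}$. Since $\kappa\ge d/2>2$, Corollary~\ref{cor:general}(ii) applies.
\hfill\qed

\subsection{Proof of Proposition~\ref{prop:dimension}}
Take $k\ge2$ pairs with margin $t\le2$, and put $\varepsilon=t/4\le1/2$. Constants in this proof depend only on $d$.

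\paragraph{Step 1 (Linearizing the cost):}
Let $q_i$ be the vector from Assumption~\ref{asp:dimension}(i) at $(x_i,y_i)$. Define the points and affine functions
\[
v_i=\tfrac14(2x_i-q_i)\in\tfrac34\BB,
\qquad
\ell_i(v)=\ip{x_i}v-\tfrac14\big(\|x_i\|^2-\varphi_i\big).
\]
For $i'\ne i$, expanding the square and using \eqref{eq:margin} gives
\begin{align*}
4\big(\ell_i(v_i)-\ell_{i'}(v_i)\big)
&=\ip{q_i}{x_{i'}-x_i}+\|x_{i'}-x_i\|^2+\varphi_i-\varphi_{i'}\\
&\ge c(x_{i'},y_i)-c(x_i,y_i)+\varphi_i-\varphi_{i'}\ge t.
\end{align*}
Thus $\ell_i$ exceeds every other $\ell_{i'}$ by at least $\varepsilon$ at $v_i$. The function $G_i=\max_{i'\in[k]}\ell_{i'}-\ell_i$ is convex and nonnegative, and it vanishes at $v_i$. Define
\begin{gather*}
V_i=\{v\in\BB:G_i(v)\le\varepsilon\},
\qquad
V_i'=\tfrac34v_i+\tfrac14V_i\subseteq V_i,\\
U_i=\{u\in\RR^d:|\ip u{v-v'}|\le\varepsilon/4\text{ for all }v,v'\in V_i\}.
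\end{gather*}
The set $V_i$ is a convex body, since it contains a neighborhood of $v_i$. For $i'\ne i$, the affine function $\ell_i-\ell_{i'}$ is at least $\varepsilon$ at $v_i$ and at least $-\varepsilon$ on $V_i$. Consequently,
\begin{equation}
\label{eq:cells}
G_i(v)=0\quad\text{and}\quad G_{i'}(v)=\ell_i(v)-\ell_{i'}(v)\ge\varepsilon/2\qquad\text{for all } v\in V_i'.
\end{equation}

\paragraph{Step 2 (Disjoint sets at every scale):}
We claim that, for every $\rho\in(0,1]$, the sets
\[
W_i(\rho)=x_i+(U_i\cap\rho\BB)+\rho V_i',\qquad i\in[k],
\]
are pairwise disjoint. Fix $i\ne i'$, and take $u\in U_i$, $u'\in U_{i'}$, $v\in V_i'$ and $v'\in V_{i'}'$. By \eqref{eq:cells},
\[
\ip{x_i-x_{i'}}{v-v'}=G_{i'}(v)+G_i(v').
\]
The number $\tau=\varepsilon/(2G_i(v'))$ lies in $(0,1]$. Since $G_i$ is convex and $G_i(v)=0$, the point $v+\tau(v'-v)$ belongs to $V_i$. The definition of $U_i$ then gives $|\ip u{v-v'}|\le\varepsilon/(4\tau)=G_i(v')/2$. In the same way, $|\ip{u'}{v-v'}|\le G_{i'}(v)/2$. Therefore
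\[
\big\langle(x_i+u+\rho v)-(x_{i'}+u'+\rho v'),\,v-v'\big\rangle\ge\tfrac12\big(G_{i'}(v)+G_i(v')\big)>0,
\]
which proves the claim. All the sets $W_i(\rho)$ lie in $\cX+2\rho\BB$, which is covered by at most $N_0\rho^{-s}$ balls of radius $3\rho$. Hence
\begin{equation}
\label{eq:packing}
\sum_{i=1}^k\vol(W_i(\rho))\lesssim N_0\rho^{d-s}.
\end{equation}

\paragraph{Step 3 (Volumes):}
John's theorem gives $o_i+F_i\subseteq V_i\subseteq o_i+dF_i$. Let $e_{i1},\dots,e_{id}$ be orthonormal principal directions of $F_i$, with semiaxes $b_{il}\in(0,1]$. These do not depend on $\rho$. Since $V_i-V_i\subseteq2dF_i$, the points $\pm\varepsilon e_{il}/(8db_{il})$ belong to $U_i$.

A translate of $W_i(\rho)$ contains the symmetric convex set $(U_i\cap\rho\BB)+\rho F_i/4$. This set contains the points $\pm r_{il}e_{il}$, where
\[
r_{il}=\frac\rho{8d}\max\Big\{\min\Big\{1,\frac\varepsilon{\rho b_{il}}\Big\},\,b_{il}\Big\}.
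\]
Their convex hull has volume $(2^d/d!)\prod_lr_{il}$. Write $b_{il}=\varepsilon^{\beta_{il}}$ with $\beta_{il}\ge0$, and $\rho=\varepsilon^{1-a}$ with $a\in[0,1]$. Then $r_{il}=\rho\,\varepsilon^{\theta(a,\beta_{il})}/(8d)$, where
\[
\theta(a,\beta)=\min\big\{\max\{a-\beta,0\},\,\beta\big\}.
\]
Inequality~\eqref{eq:packing} now yields
\begin{equation}
\label{eq:scale}
\sum_{i=1}^k\prod_{l=1}^d\varepsilon^{\theta(a,\beta_{il})}\lesssim N_0\,\varepsilon^{-s(1-a)}\qquad\text{for every } a\in[0,1].
\end{equation}

\paragraph{Step 4 (Combining the scales):}
Let $j=\lfloor d/s\rfloor$. We use \eqref{eq:scale} at $a=2^{-m}$ for $m=0,\dots,j$, with weights $\lambda_0=2^{-j}$ and $\lambda_m=2^{m-j-1}$ for $m\ge1$. These satisfy
\[
\sum_{m=0}^{r-1}\lambda_m=2^{r-j-1}\quad\text{for } r\in[j+1],
\qquad
\sum_{m=0}^j\lambda_m2^{-m}=(j+2)2^{-j-1}.
\]
In particular, they sum to one. The function $\Theta(\beta)=\sum_m\lambda_m\theta(2^{-m},\beta)$ is continuous and piecewise linear, with breakpoints among $1,2^{-1},\dots,2^{-j-1}$. It vanishes at zero and on $[1,\infty)$. For $r\in[j+1]$, the value $\theta(2^{-m},2^{-r})$ equals $2^{-r}$ if $m<r$ and zero otherwise, so $\Theta(2^{-r})=2^{-j-1}$. Hence $\Theta\le2^{-j-1}$ on $[0,\infty)$. H\"older's inequality and \eqref{eq:scale} give
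\[
k\,\varepsilon^{d2^{-j-1}}
\le\sum_{i=1}^k\prod_{l=1}^d\varepsilon^{\Theta(\beta_{il})}
\le\prod_{m=0}^j\Big(\sum_{i=1}^k\prod_{l=1}^d\varepsilon^{\theta(2^{-m},\beta_{il})}\Big)^{\lambda_m}
\lesssim N_0\,\varepsilon^{-s(1-(j+2)2^{-j-1})}.
\]
By \eqref{eq:kappa}, this says that $k\lesssim N_0\varepsilon^{-\kappa}$. Since $\varepsilon=t/4$ and $\kappa\le d$, the proposition follows.
\hfill\qed

\subsection{Proof of Theorem~\ref{thm:dimension}}
The lower bounds use grids whose spacing varies sharply from one coordinate to the next. Such grids lie on short curves.

\begin{lemma}
\label{lem:comb}
Let $m_1,\dots,m_J\ge2$ be integers, and let $a_r=1/(m_1\cdots m_r)$. The grid of points $(a_1i_1,\dots,a_Ji_J)$, with integers $0\le i_r<m_r$, lies in the image of a $3J$-Lipschitz map from $[0,1]$ to $[0,1]^J$.
\end{lemma}

\begin{proof}
Join the points in lexicographic order. A step that increases $i_r$ and resets the later indices has length at most $a_r+\sum_{r'>r}a_{r'-1}\le3a_r$. There are fewer than $1/a_r$ such steps. The resulting curve has length at most $3J$, and we traverse it at constant speed.
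\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dimension}]
\textbf{(i)} Proposition~\ref{prop:dimension} gives $\gamma_k\lesssim k^{-1/\kappa}$ for all $k\ge1$. Substituting this into Theorem~\ref{thm:main} gives the three cases.

\medskip\noindent
\textbf{(ii)} Fix $k\ge2$. Let $J=\lceil d/s\rceil$, and assign to coordinate $l\in[d]$ the level $r(l)=\lceil l/s\rceil$. For an integer $Q\ge2$ and $r\in[J]$, put
\[
\varepsilon=Q^{-2^J},\qquad m_r=Q^{2^{J-r}},\qquad a_r=\frac1{m_1\cdots m_r}=\varepsilon m_r,\qquad b_r=\frac1{m_r}.
\]
Let $\eta=1/(6d^{3/2})$. For each integer vector $\mathbf i$ with $0\le i_l<m_{r(l)}$, define points of $\BB$ by
\[
x_{\mathbf i}=\eta\,(a_{r(l)}i_l)_{l\in[d]},\qquad y_{\mathbf i}=\eta\,(b_{r(l)}i_l)_{l\in[d]}.
\]
Since $a_rb_r=\varepsilon$ for every $r$, we have $\ip{x_{\mathbf i}}{y_{\mathbf i'}}=\eta^2\varepsilon\ip{\mathbf i}{\mathbf i'}$. Hence
\begin{equation}
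\label{eq:grid}
4c(x_{\mathbf i},y_{\mathbf i'})
=\big(\|x_{\mathbf i}\|^2-\eta^2\varepsilon\|\mathbf i\|^2\big)
+\big(\|y_{\mathbf i'}\|^2-\eta^2\varepsilon\|\mathbf i'\|^2\big)
+\eta^2\varepsilon\|\mathbf i-\mathbf i'\|^2.
\end{equation}
The pairs $(x_{\mathbf i},y_{\mathbf i})$ thus have margin $\eta^2\varepsilon/4$. As $m_r=\varepsilon^{-2^{-r}}$, their number is $\prod_lm_{r(l)}=\varepsilon^{-\kappa}$. Choose the smallest $Q\ge2$ for which this is at least $k$. Then $\varepsilon\gtrsim k^{-1/\kappa}$.

Group the coordinates by their residue modulo $s$. Each group has one coordinate from each of the levels $1,\dots,J$, or from each of the levels $1,\dots,J-1$. Apply Lemma~\ref{lem:comb} to every group, take the product of the $s$ curves, and scale by $\eta$. This gives a map from $[0,1]^s$ to $\BB$ with Lipschitz constant at most $3J\eta\le1/(2\sqrt d)$, whose image $\cX$ contains every $x_{\mathbf i}$. For $\rho\in(0,1]$, divide $[0,1]^s$ into $\lfloor1/\rho\rfloor^s$ cubes of side at most $2\rho$. Their images have diameter at most $\rho$, so Assumption~\ref{asp:dimension} holds with $N_0=1$.

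For this set $\cX$, we have shown that $\gamma_k\gtrsim k^{-1/\kappa}$. Theorem~\ref{thm:main} gives the bound on $\Err_n$, with the choice $k=n$ if $\kappa>2$ and $k=2$ otherwise. Moreover, Proposition~\ref{prop:dimension} gives $\gamma_m\lesssim m^{-1/\kappa}\lesssim(k/m)^{1/\kappa}\gamma_k$ for all $m\in[k]$. If $\kappa>2$, then \eqref{eq:regular} holds with $\alpha=1/\kappa$ and with $A$ independent of $k$. Theorem~\ref{thm:minimax}, with $k=\lceil C'n\log n\rceil$ for a large constant $C'$, gives the bound on $\Err_n^\star$.

\medskip\noindent
\textbf{(iii)} Repeat the construction on the first $js$ coordinates, setting the others to zero, with
\[
J=j,\qquad m_r=Q,\qquad a_r=Q^{-r},\qquad b_r=Q^{-(j+1-r)},\qquad\varepsilon=Q^{-(j+1)}.
\]
Again $a_rb_r=\varepsilon$, so \eqref{eq:grid} gives $Q^{js}$ pairs with margin $\eta^2\varepsilon/4$. Lemma~\ref{lem:comb} applies to the points $x_{\mathbf i}$ as before. It also applies to the points $y_{\mathbf i}$ after the order of the levels is reversed. Taking $Q=\lceil n^{1/(js)}\rceil$ gives $\gamma_n\gtrsim n^{-(j+1)/(js)}$, and Theorem~\ref{thm:main} yields the claim.
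\end{proof}

\end{document}
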